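# Cross validation can overfit the tuning parameter of a lasso type classifier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the single tuning parameter of a lasso type classifier can be overfitted, with i.i.d. observations and polynomially many bounded features. On labels that are almost all fair coin flips, cross validation over the regularization path can report an error near zero and select a classifier that almost never rejects and errs half of the time. Moreover, no estimator satisfies a distribution-free oracle inequality relative to the best point of the path. Both results hold for the generalized hinge loss and for least squares. A tiny random reweighting of the penalty makes cross validation reliable again.

## 1. Introduction

This paper is about choosing the tuning parameter of a lasso type classifier from the data. Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$ and write $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. A function $f:\mathcal X\to\mathbb R$ and a threshold $0\le\tau<1$ define a classifier with a reject option, which predicts $\operatorname{sgn}f(x)$ when $|f(x)|>\tau$ and abstains otherwise. An error costs 1 and an abstention costs $d\in(0,1/2]$, so the loss at the margin $z=yf(x)$ is
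$$\ell(z)=1\{z<-\tau\}+d\,1\{|z|\le\tau\}.$$
Always abstaining has risk $d$, and abstaining is optimal wherever $\eta=1/2$.

Given a dictionary $f_1,\dots,f_M$, Wegkamp [17] studies the combination $\mathsf f_\lambda=\sum_j\lambda_jf_j$ that minimizes
$$\frac1n\sum_{i=1}^n\phi(Y_i\mathsf f_\lambda(X_i))+2r|\lambda|_1. \tag{1}$$
The main example is the generalized hinge loss of [2],
$$\phi_d(z)=\max\{0,\,1-z,\,1-az\},\qquad a=(1-d)/d .$$
The oracle inequality of [17] requires $r$ to dominate a weighted supremum of the empirical process, which is typically of order $\{\log(M\vee n)/n\}^{1/2}$. For practice, [17, Section 2.4] recommends cross validation on a grid in the whole range of that supremum, an interval reaching down to zero. The mesh is left open. Since the entire path of solutions can be computed [20], one may even dispense with the grid, as is done for least squares in [11].

Does refining the grid cost anything besides computing time? One would not expect a single parameter of a convex program to overfit $n$ observations. We prove that it can.

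Section 2 contains the two main results. Theorem 1 shows that cross validation over the path can be inconsistent for prediction, for any number of folds including leave-one-out. Theorem 2 shows that no other method can track the path either: its best point can have risk near 0 in a problem where no estimator does noticeably better than always abstaining.

The guarantees for the cross-validated lasso restrict the search or modify the procedure. The search is confined to strong regularization in [12] and to a short geometric grid in [8], while [7, 13] analyze variants of cross validation. Theorem 1 shows that some restriction, on the search or on the design, is necessary. The closest negative results that we know are that regularization paths can have exponentially many pieces [9, 15], and that tuning across arbitrary regression instances has pseudo-dimension linear in the number of features [1]. In those constructions the training data are chosen by hand. Here the training and validation data are random samples from one distribution. The oscillations of the path must therefore survive sampling noise, change the predictions on most of the population, and line up across the folds.

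Section 3 shows that the phenomenon disappears when the penalty weights are perturbed at random. This is in the spirit of [14], where the least squares path is shown to have polynomially many pieces if $M\le n$ and the whole design matrix is perturbed.

All proofs are in Section 4.

## 2. Lower bounds for data-driven tuning

### 2.1. Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with the law of $(X,Y)$. For a loss $\psi$ we write $R_\psi(f)=\mathbb E[\psi(Yf(X))]$, where the expectation is over a new observation only. The law of $X$ is denoted by $P$.

Fix a partition of $\{1,\dots,n\}$ into nonempty folds $V_1,\dots,V_K$ of size at most $2n/3$. Let $\widehat\lambda(r)$ minimize (1), and let $\widehat\lambda_k(r)$ minimize the same criterion with the average taken over $i\notin V_k$. Ties may be broken by any rule that depends only on $r$ and the observations used for training. The cross-validated risk is
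$$\mathrm{CV}(r)=\frac1n\sum_{k=1}^K\sum_{i\in V_k}\psi\big(Y_i\mathsf f_{\widehat\lambda_k(r)}(X_i)\big),$$
and it is minimized over a search set $\mathcal R\subseteq(0,\infty)$.

### 2.2. Assumptions

The first condition concerns the training loss $\phi$ and the validation loss $\psi$.

**Condition 1.** *Either $\phi=\phi_d$ or $\phi(z)=(1-z)^2$. Moreover, $\psi(0)>0$ and $0\le\psi(z)\le C_\psi(|1-z|+|1-z|^2)$ for some $C_\psi<\infty$.*

Both $\psi=\ell$ and $\psi=\phi$ are allowed. The choice $\phi=\phi_{1/2}$ gives the 1-norm support vector machine. The choice $\phi(z)=\psi(z)=(1-z)^2$ gives the ordinary lasso with its usual cross validation.

The second condition asks that the search be fine in one window. Its constants $c$ and $C$ are supplied by Theorem 1.

**Condition 2.** *With $r_0=c\{\log(n)/n\}^{1/2}$, the set $\mathcal R$ meets every closed subinterval of $[r_0,2r_0]$ of length $e^{-Cn}$.*

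### 2.3. Failure of cross validation

**Theorem 1.** *Assume Condition 1 and let $0<\varepsilon<1/2$. There are constants $c,C>0$ such that, for all large $n$, there exist a finite set $\mathcal X$, a dictionary with $n\le M\le n^C$ and $\|f_j\|_\infty\le1$, and a distribution with $P\{\eta=1/2\}\ge1-\varepsilon$, with the following property. For all folds, all tie-breaking rules and all $\mathcal R$ satisfying Condition 2, with probability at least $1-\varepsilon$:*

*(a) $\inf_{r\in\mathcal R}\mathrm{CV}(r)\le\varepsilon$;*

*(b) every $\widetilde r\in\mathcal R$ with $\mathrm{CV}(\widetilde r)\le\inf_{r\in\mathcal R}\mathrm{CV}(r)+\psi(0)\varepsilon/16$ satisfies*
$$P\{|\mathsf f_{\widehat\lambda(\widetilde r)}|\le1/\varepsilon\}\le\varepsilon\qquad\text{and}\qquad R_\ell(\mathsf f_{\widehat\lambda(\widetilde r)})\ge\tfrac12-\varepsilon .$$

The excess risk of the cross-validated classifier is thus at least $1/2-d-\varepsilon$. The theoretical choice of $r$ does well on the same problem. Indeed, take $\phi=\phi_d$ and $d\le\tau\le1-d$, and let $r$ be a sufficiently large multiple of $\{\log(M)/n\}^{1/2}$. Then [18, Theorem 3.1], applied to the zero vector, gives $R_\phi(\mathsf f_{\widehat\lambda(r)})\le R_\phi(0)+1/n$ with probability tending to one. The zero function has excess $\phi$-risk at most $\varepsilon$, so by [17, (18)] the excess $\ell$-risk is at most $\varepsilon+1/n$.

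For least squares, cross validation reports a squared error of at most $\varepsilon$. The true squared error of the selected fit is at least of order $\varepsilon^{-2}$, and that of the zero function is 1.

### 2.4. No oracle inequality for the path

**Theorem 2.** *Take $c$, $C$, $\mathcal X$, $P$ and the dictionary from Theorem 1, and let $\mathcal R$ satisfy Condition 2. For all large $n$ and every estimator $\widehat f$, possibly randomized, there is a conditional probability $\eta$ such that, with probability at least $1-\varepsilon$,*
$$\inf_{r\in\mathcal R}R_\ell(\mathsf f_{\widehat\lambda(r)})\le\varepsilon\qquad\text{and}\qquad R_\ell(\widehat f)\ge d-\varepsilon .$$

The estimator may know $P$ and need not use the dictionary. The gap is essentially the largest possible, since $\widehat f=0$ has risk $d$. In particular, no inequality $R_\ell(\widehat f)\le C'\inf_rR_\ell(\mathsf f_{\widehat\lambda(r)})+o(1)$ holds for all distributions and all bounded dictionaries of polynomial size, whatever the constant $C'$.

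### 2.5. Choice of the grid

Both scales in Condition 2 are of the right order. Let $K$ be fixed and put
$$\overline R(r)=\sum_{k=1}^K\frac{|V_k|}{n}R_\psi(\mathsf f_{\widehat\lambda_k(r)}).$$
If $\psi$ is bounded and $\mathcal R$ has $e^{o(n)}$ points, then $\sup_{\mathcal R}|\mathrm{CV}-\overline R|\to0$ in probability by Hoeffding's inequality. If $\psi$ is Lipschitz and $\inf\mathcal R\gg\{\log(M)/n\}^{1/2}$, the same follows from $|\widehat\lambda_k(r)|_1\le1/(2r)$ and the contraction principle. So it is safe to use a subexponential grid, or to stay well above the theoretical level. By Theorem 1, neither safeguard can be relaxed in order of magnitude.

## 3. A remedy: random penalty weights

In this section $\phi\ge0$ is any continuous loss with $\phi(0)=1$, convex or not. Replace the penalty in (1) by
$$2r\sum_{j=1}^M(\omega_j\lambda_j^++\omega_{M+j}\lambda_j^-), \tag{2}$$
where the $\omega_j$ are uniform on $[1,1+\sigma]$, independent of each other and of the data.

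**Theorem 3.** *Let $\|f_j\|_\infty\le1$, let $\psi:\mathbb R\to[0,1]$ be 1-Lipschitz, and let $\sigma,\delta\in(0,1)$ and $0<r_-\le1/2$. With the penalty (2), for every distribution of $(X,Y)$, with probability at least $1-\delta$,*
$$\sup_{r\ge r_-}|\mathrm{CV}(r)-\overline R(r)|\le\sqrt{\frac K{2n}\log\frac{34KM^3n^2}{\delta\sigma r_-^2}}+\frac2n .$$

A minimizer of CV over $[r_-,\infty)$ therefore minimizes $\overline R$, the risk of the classifiers trained on the folds, up to twice this bound. One admissible $\psi$, which also satisfies Condition 1, is the average of $\ell$ over $\tau\in[0,1)$. For fixed $K$ and polynomial $M$, the bound tends to zero even if $\sigma$ and $r_-$ are as small as $e^{-o(n)}$. The example behind Theorem 1 is thus necessarily a fragile, worst-case one.

## 4. Proofs

### 4.1. Two lemmas

The first lemma gives a small program whose solution displays the base $B$ digits of its parameter. It rests on a base $B$ form of the sawtooth expansion of $t^2$ used in [19]. For related polyhedral constructions, see [3, 5].

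Fix integers $B\ge2$ and $D\ge1$. For an array $p=(p_{l,b})$ with $1\le l\le D$ and $0\le b\le B$, define the linear forms
$$t_l(p)=\sum_b\frac bBp_{l,b},\qquad o_l(p)=\sum_{b\text{ odd}}p_{l,b},\qquad q(p)=t_1(p)-\sum_{l=1}^DB^{-2l}\sum_bb(B-b)p_{l,b}.$$
Let $\mathcal P$ be the set of $p$ whose rows $p_l$ are probability vectors and which satisfy $t_{l+1}(p)=o_l(p)$ for $l<D$. Put $t_{D+1}=o_D$.

For each $t\in[0,1]$ there is exactly one $p(t)\in\mathcal P$ that has $t_1=t$ and has every row supported on two consecutive integers. It satisfies
$$t_l=T^{l-1}(t)=\operatorname{dist}(B^{l-1}t,2\mathbb Z),\qquad\text{where }T(t)=\operatorname{dist}(Bt,2\mathbb Z).$$
For $s\in\{1,2\}$ and $\theta\ge0$, let $t^*(\theta)$ minimize $t^2+\theta(1-t)^s$ on $[0,1]$. Thus $t^*(\theta)=\min(\theta/2,1)$ if $s=1$, and $t^*(\theta)=\theta/(1+\theta)$ if $s=2$.

**Lemma 4.** *Every minimizer of $q(p)+\theta(1-t_1(p))^s$ over $\mathcal P$ is of the form $p(t)$ with $|t-t^*(\theta)|\le B^{-D}/2$.*

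*Proof.* For $p\in\mathcal P$ we have $\sum_bb(B-b)p_{l,b}=B^2t_l(1-t_l)-\operatorname{Var}(p_l)$, so
$$q(p)=t_1^2+\sum_{l=1}^DB^{-2l}\big[\operatorname{Var}(p_l)-t_{l+1}(1-t_{l+1})\big]+B^{-2D}t_{D+1}(1-t_{D+1}). \tag{3}$$
If $b,b'$ are independent draws from $p_l$, the bracket equals $\frac12\mathbb E[(b-b')^2-1\{b-b'\text{ odd}\}]$. It is nonnegative, and it vanishes exactly when $p_l$ is supported on two consecutive integers. Hence $q(p(t))=W(t)$, where $W$ is the piecewise linear interpolant of $t^2$ on the grid $B^{-D}\mathbb Z$.

We claim that $q(p)\ge W(t_1(p))$ on $\mathcal P$, with equality only if $p=p(t_1)$. Construct a random $\widetilde p\in\mathcal P$ backwards. Let $\widetilde t_{D+1}\in\{0,1\}$ have mean $t_{D+1}$. For $l=D,\dots,1$, independently draw an even $b$ and an odd $b'$ from the corresponding conditional laws of $p_l$, arbitrarily if the condition is null. Let $\widetilde p_l$ put mass $1-\widetilde t_{l+1}$ on $b$ and mass $\widetilde t_{l+1}$ on $b'$, and let $\widetilde t_l=t_l(\widetilde p)$.

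By induction, $\mathbb E\widetilde p=p$ and $\widetilde t_1\in B^{-D}\mathbb Z$. By (3) and Jensen's inequality,
$$q(p)=\mathbb Eq(\widetilde p)\ge\mathbb E\widetilde t_1^{\,2}=\mathbb EW(\widetilde t_1)\ge W(t_1).$$
Equality forces $\widetilde p=p(\widetilde t_1)$ and confines $\widetilde t_1$ to two adjacent grid points. The map $t\mapsto p(t)$ is affine between such points, so $p=p(t_1)$. This proves the claim.

A minimizer is therefore $p(t)$ with $t$ minimizing $W(t)+\theta(1-t)^s$. Now $0\le W(t)-t^2\le B^{-2D}/4$, while $t^2+\theta(1-t)^s$ exceeds its minimum by at least $(t-t^*(\theta))^2$. □

The second lemma is a weak form of a theorem in [10]. We include a short proof.

**Lemma 5.** *Let $n$ be large, $m\le n$ and $Q\ge n^5$. With probability at least $1-e^{-n}$, the convex hull of $Q$ independent uniform points of $\{-1,1\}^m$ contains every $z$ with $|z|_\infty\le1/2$ and $|z|_2^2\le\frac12\log Q$.*

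*Proof.* Take such a $z$ and $v\ne0$, and put $S=\langle v,\xi-z\rangle$ for $\xi\in\{-1,1\}^m$. Under the product law $\mathbb P_z$ with mean $z$, we have $\mathbb E_zS=0$ and $\mathbb E_zS^4\le3(\mathbb E_zS^2)^2$. Hölder's inequality gives $\mathbb E_zS^+=\frac12\mathbb E_z|S|\ge(\mathbb E_zS^2/12)^{1/2}$, and so $\mathbb P_z\{S\ge0\}\ge1/12$.

The density of $\mathbb P_z$ with respect to the uniform law has second moment $\prod_i(1+z_i^2)\le\sqrt Q$. By Cauchy–Schwarz, $\{S\ge0\}$ has uniform probability at least $1/(144\sqrt Q)$. Halfspaces cut out at most $2^{(n+1)^2}$ subsets of the cube. So, except with probability $2^{(n+1)^2}e^{-\sqrt Q/144}$, all the sets $\{S\ge0\}$ contain one of the $Q$ points. Then no $z$ can be strictly separated from their convex hull. □

### 4.2. The construction

The space $\mathcal X$ consists of a large cube, called the bulk, and some extra atoms. One atom, the budget, makes the estimator spend a large $\ell_1$ norm in any case. Fitting the training labels in the bulk then costs nothing extra, so these labels have no influence on the digit array $p$. Other atoms, the pins, impose the program of Lemma 4 on $p$, and its digits determine the predictions at new bulk points. A last atom, the gate, keeps cross validation away from large $r$.

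**Parameters.** We choose in turn a small $\delta\le\varepsilon/10$ depending on $\varepsilon$ and $\psi$, a large $C_0$ depending on $d$, a large integer $A\ge5$, a large $n$, and finally a tiny $\kappa>0$. Let $s=1$ for $\phi_d$ and $s=2$ for least squares. Put
$$Q=n^A,\quad G=Q^3,\quad B=Q^5,\quad\gamma=\sqrt{\frac{\log Q}{2n}},\quad w=\delta\gamma,\quad L=\frac{20}{\delta^3\gamma},$$
$$\pi=\frac{C_0\log n}n,\quad r_1=\frac\delta{64L},\quad r_0=\frac{\delta r_1}2,\quad c_0=\frac\pi{2r_0}.$$
The formula for $r_0$ defines the constant $c$ of Condition 2. Let $D$ be the smallest even integer with $D\ge\delta^{-4}\gamma^{-2}$, and let $D'=\lceil L^2/\delta^2\rceil$ and $w'=L/D'$. For large $n$,
$$\frac1\delta\le w\sqrt D\le\frac2\delta,\qquad wD\le\frac L{10},\qquad w'\sqrt{D'}\le\delta,\qquad\frac{2n}{\delta^4}\le D\log Q\le\frac{4n}{\delta^4}. \tag{4}$$

**The dictionary.** Write the coefficient vector as
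$$\lambda=(\nu,\lambda_{\rm clock},\lambda_{\rm slack},\lambda_{\rm gate}),\qquad\nu=(wp,\beta,\nu_0),$$
with $p\in\mathbb R^{D\times(B+1)}$, $\beta\in\mathbb R^{D'\times Q}$ and four scalar coordinates. Let $\mathcal B$ be the set of nonnegative $\beta$ with all row sums equal to $w'$. By (4), $|\beta|_2\le\delta$ on $\mathcal B$. We define the dictionary by giving the linear form $\lambda\mapsto\mathsf f_\lambda(x)$ at each $x$.

* *The bulk* consists of the pairs $x=(g,h)$ of sign arrays $g=(g_{l,j})_{l\le D,\,0\le j\le G}$ and $h=(h_{l,j})_{l\le D',\,1\le j\le Q}$. Here
$$\mathsf f_\lambda(x)=u_p(g)+\langle\beta,h\rangle,\qquad u_p(g)=w\sum_{l=1}^D\sum_{b=0}^Bp_{l,b}\,g_{l,\lfloor Gb/B\rfloor}.$$
* *The constraint pins.* At one pin, $\mathsf f_\lambda=\nu_0$. There is a further pin for each of the equations
$$w\sum_bp_{l,b}=w\ \ (l\le D),\qquad wt_{l+1}(p)-wo_l(p)=0\ \ (l<D),\qquad\sum_j\beta_{l,j}=w'\ \ (l\le D').$$
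At the pin of an equation $e(\nu)=e_0$, we set $\mathsf f_\lambda=e(\nu)+(1-e_0)\nu_0$.
* *The two clock pins* have the values $\lambda_{\rm clock}$ and $\lambda_{\rm clock}-\kappa z(p)$, where $z(p)=\sum_b(1-b/B)p_{1,b}$. On $\mathcal P$ we have $z=1-t_1$.
* *The budget* has the value $\{\sum_j\nu_j+\lambda_{\rm clock}+\lambda_{\rm slack}-\kappa^sc_0q(p)\}/(8L)$, where the sum runs over all coordinates of $\nu$.
* *The gate* has the value $2r_1\lambda_{\rm gate}/\varepsilon$.

For small $\kappa$, all $\|f_j\|_\infty\le1$. By (4), we can fix $C$ so that $M\le n^C$ and $e^{-Cn}\le r_0B^{-D}/2$.

**The distribution.** The gate has mass $\varepsilon/4$ and the budget has mass $\delta$, and $\eta=1$ at both. Each pin has mass $\pi$, with $\eta=1-d/2$ if $s=1$ and $\eta=1$ if $s=2$. The total mass of the pins is $(2D+D'+2)\pi=O(C_0\delta^{-8}/A)$, which is at most $\delta$ for large $A$. The remaining mass, at least $1-\varepsilon/2$, is uniform on the bulk. The labels on the bulk are specified later.

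Call a training sample of size between $n/3$ and $n$ *good* if:

(G1) the frequency of every pair (atom, label) is between $0.9$ and $1.1$ times its probability;

(G2) for every $p\in\mathcal P$ there is a $\beta\in\mathcal B$ with $u_p(g_i)+\langle\beta,h_i\rangle=Y_i$ at all its bulk observations $X_i=(g_i,h_i)$.

**Lemma 6.** *With probability $1-o(1)$, uniformly over the folds and over $\eta$ on the bulk, the full sample and all $K$ training samples are good.*

*Proof.* For large $C_0$, Chernoff's inequality and a union bound give (G1). It suffices to check (G2) for the full sample. Condition on the set of bulk observations, and regard functions on the bulk as vectors indexed by this set.

For $p\in\mathcal P$, the function $u_p$ is a convex combination of functions $w\sqrt D\,U$ with $U=D^{-1/2}\sum_lg_{l,j_l}$. There are $(G+1)^D\le\exp(16n\delta^{-4})$ such $U$, and each has $\mathbb E\exp(U^2/4)\le\sqrt2$. Hence, except with probability $2^{n/2}\exp(-n\delta^{-4})$, all of them satisfy $|U|_2^2\le68n\delta^{-4}$. Then $|u_p|_2\le18\delta^{-3}\sqrt n$ for all $p\in\mathcal P$. Also $|u_p|_\infty\le L/10$.

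The vector $v=(Y-u_p)/L$ therefore has $|v|_2^2\le\gamma^2n=\frac12\log Q$ and $|v|_\infty\le1/2$. By Lemma 5, except with probability $D'e^{-n}$, every such vector is a convex combination of $h_{l,1},\dots,h_{l,Q}$ for each $l\le D'$. Multiplying the weights by $w'$ gives $\beta\in\mathcal B$ with $\langle\beta,h_i\rangle=Lv_i$. □

The gate coefficient decouples from the others. If $\widehat m$ is the frequency of the gate in a good sample, the fitted value $v$ there minimizes $\widehat m\phi(v)+\varepsilon(r/r_1)|v|$. Consequently
$$v=0\ \text{ if }r\ge r_1,\qquad|1-v|\le3\delta\ \text{ if }r\le2r_0. \tag{5}$$
The next lemma describes the rest of the path.

**Lemma 7.** *For small enough $\kappa$, each good sample has a number $\alpha\in[1/5,1]$, determined by its label frequencies at the clock pins, with the following property. For every $0<r\le r_1$ and every minimizer $\widehat\lambda$, there is a $t\in[0,1]$ such that*
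$$|t-t^*(\alpha r_0/r)|\le B^{-D},\qquad\|u_{\widehat p}-u_{p(t)}\|_\infty\le\delta,\qquad|\widehat\beta|_2\le2\delta .$$
*Moreover, $|\mathsf f_{\widehat\lambda}|\le2$ at the pins and at the budget.*

*Proof.* There are finitely many good samples, and goodness does not depend on $\kappa$. We may therefore fix one sample and let $\kappa\to0$.

*The pins.* Let $\Phi_x(v)$ be the contribution of the pin $x$ to the empirical risk when $\mathsf f_\lambda(x)=v$, minus its value at $v=1$. If $s=2$, then $\Phi_x(v)=\widehat m_x(1-v)^2$ with $\widehat m_x/\pi\in[0.9,1.1]$. If $s=1$, let $\widehat m_\pm$ be the two label frequencies at $x$. By (G1), the slope of $\Phi_x$ is
$$a\widehat m_--\widehat m_+\in[-0.65\pi,-0.35\pi]\ \text{ on }(0,1),\qquad a\widehat m_-\in[0.225\pi,0.55\pi]\ \text{ on }(1,\infty).$$
In both cases $\Phi_x$ is convex and nonnegative, and it vanishes only at 1. For the two clock pins put $H(y)=\min_v\{\Phi_1(v)+\Phi_2(v-y)\}\ge0$. Every minimizing $v$ lies between 1 and $1+y$, and the formulas above give
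$$H(y)=\alpha\pi y^s\quad\text{for }0\le y\le1,\qquad\text{with }\alpha\in[1/5,1].$$

*A relaxation.* Write $|\lambda_j|=\lambda_j+2\lambda_j^-$, and use the value $v$ at the budget as a variable in place of $\lambda_{\rm slack}$. Let $\widehat m$ now be the frequency of the budget. Apart from a constant and the gate terms, the criterion is
$$\begin{aligned}&[\widehat m\phi(v)+16rLv]+\Psi_r(\nu)+\Phi_1(\lambda_{\rm clock})+\Phi_2(\lambda_{\rm clock}-\kappa z(p))\\&\qquad+2r\kappa^sc_0q(p)+4r(\lambda_{\rm clock}^-+\lambda_{\rm slack}^-).\end{aligned}$$
Here $\Psi_r(\nu)$ is the sum of $4r\sum_j\nu_j^-$, the terms $\Phi_x$ of the constraint pins, and the empirical loss on the bulk. It is convex and nonnegative. Its zero set $\mathcal Z$ consists of the $\nu$ with $p\in\mathcal P$, $\beta\in\mathcal B$, $\nu_0=1$ and no loss on the bulk. This set is compact and does not depend on $r$. By (G2), every $p\in\mathcal P$ occurs in it.

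For the moment drop the last term of the criterion. Since $16rL\le\widehat m/2$, the first bracket is minimized at some $v\in[3/4,1]$. After minimizing over $\lambda_{\rm clock}$, we are left with
$$F(\nu)=\Psi_r(\nu)+H(\kappa z(p))+\pi\kappa^s(r/r_0)q(p).$$
Take $\nu^\circ\in\mathcal Z$ with $p^\circ=p(1)$, so that $z(p^\circ)=0$. As $\Psi_r\ge r\Psi_1$, the inequality $F(\nu)\le F(\nu^\circ)$ implies
$$\Psi_1(\nu)\le(\pi\kappa^s/r_0)\{q(p^\circ)-q(p)\}.$$
By convexity and compactness, for every $\zeta>0$ there is a $c_\zeta>0$ such that $\Psi_1\ge c_\zeta\operatorname{dist}(\cdot,\mathcal Z)$ wherever this distance is at least $\zeta$. Since $q$ is linear, minimizers of $F$ exist for small $\kappa$, and their distance to $\mathcal Z$ tends to zero uniformly in $r\in(0,r_1]$.

At these minimizers $\lambda_{\rm clock}\to1$ and $\lambda_{\rm slack}\ge6L-(wD+L+2)-o(1)>0$. The dropped term is nonnegative and vanishes there, so the original and the relaxed problems have the same minimizers. The bounds on $\widehat\beta$, the pins and the budget follow.

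*The digits.* Take any sequence $\kappa\to0$ along which $r\to\overline r\in[0,r_1]$ and the minimizers converge, with $\widehat p\to\overline p\in\mathcal P$. Compare $F(\widehat\nu)$ with $F$ at any point of $\mathcal Z$, discard $\Psi_r\ge0$, divide by $\pi\kappa^s$ and pass to the limit. This shows that $\overline p$ minimizes
$$\alpha(1-t_1(p))^s+(\overline r/r_0)q(p)$$
over $\mathcal P$. If $\overline r>0$, Lemma 4 gives $\overline p=p(t)$ with $|t-t^*(\alpha r_0/\overline r)|\le B^{-D}/2$. If $\overline r=0$, then $t_1(\overline p)=1$, which forces $\overline p=p(1)$, and $t^*(\alpha r_0/r)\to1$. In both cases the two remaining assertions hold far enough along the sequence. By compactness, they hold for all $r\le r_1$ once $\kappa$ is small. □

Call $y\in[0,1]$ *clear* if $\operatorname{dist}(y,G^{-1}\mathbb Z)>2/B$, and call $\lfloor Gy\rfloor$ its *digit*. The map $T^{l-1}$ is $B^{l-1}$-Lipschitz, and every $b$ in the support of $p_l(t)$ has $|b/B-T^{l-1}(t)|\le1/B$. So, in Lemma 7,
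$$T^{l-1}(t^*(\alpha r_0/r))\text{ is clear with digit }j\quad\Longrightarrow\quad\text{row $l$ contributes }wg_{l,j}\text{ to }u_{p(t)}. \tag{6}$$
Finally, on $[1/2,1]$ the map $y\mapsto t^*(\alpha y)$ has derivative between $1/20$ and 1.

### 4.3. Proof of Theorem 1

Let $\eta=1/2$ on the bulk. Condition on all labels and on which atom, if any, each $X_i$ equals, and suppose that (G1) holds for the full sample and all training samples. This fixes the numbers $\alpha_1,\dots,\alpha_K$ of Lemma 7 and the set $I$ of bulk observations. The arrays $(g_i,h_i)$, $i\in I$, remain independent and uniform. We parametrize $[r_0,2r_0]$ by $y=r_0/r\in[1/2,1]$ and put $T_{k,l}(y)=T^{l-1}(t^*(\alpha_ky))$.

*Step 1: branching.* We claim that every interval $J\subseteq[1/2,1]$ of length $B^{1-l}/2$ has $Q$ subintervals of length $B^{-l}/2$ with the following property. For each $k$, the function $T_{k,l}$ is clear with a constant digit on each subinterval, and these $Q$ digits are distinct.

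Draw $Q$ independent uniform points from $J$. For each such point $y$, the variable $B^{l-1}t^*(\alpha_ky)$ has density at most 40 on an interval of length at most $1/2$. Hence $T_{k,l}(y)$ has density at most 80. The probability that, for some $k$, one of the $Q$ values is within $3/B$ of $G^{-1}\mathbb Z$ or two of them share a digit is at most
$$n\Big(\frac{480QG}B+\frac{40Q^2}G\Big)=\frac{520n}Q<1 .$$
Fix points for which neither happens, and enclose each in a subinterval of $J$ of length $B^{-l}/2$. On such a subinterval $T_{k,l}$ varies by less than $1/B$, which proves the claim.

*Step 2: steering.* We choose nested intervals $[1/2,1]=J_0\supset J_1\supset\dots\supset J_D$ so that the digits fit the held-out labels. This is a version of the boosting attack on a holdout set [6], carried out by the digits of $r$. We analyze it with the hyperbolic cosine potential of [16].

Start from the residuals $\rho_i=Y_i$, $i\in I$. At stage $l$, apply Step 1 to $J_{l-1}$. Each subinterval defines a vector $\xi\in\{-1,1\}^I$ by $\xi_i=(g_i)_{l,j}$, where $j$ is the digit of $T_{k,l}$ for the fold $k$ containing $i$. The interval $J_{l-1}$ depends only on the first $l-1$ rows of the $g_i$, and the digits are distinct. So, given the past, these $Q$ vectors are independent and uniform.

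By Lemma 5, except with probability $e^{-n}$, their convex hull contains $(\gamma\operatorname{sgn}\rho_i)_{i\in I}$. One of them then satisfies
$$\sum_i\xi_i\sinh(\rho_i/\delta)\ge\gamma\sum_i|\sinh(\rho_i/\delta)|\ge\gamma\sum_i\{\cosh(\rho_i/\delta)-1\}.$$
Let $J_l$ be its subinterval, and replace $\rho$ by $\rho-w\xi$. Let $E_l$ be the average of $\cosh(\rho_i/\delta)$ over $I$ after stage $l$. Since $w/\delta=\gamma$, the addition formula gives
$$E_l\le(\cosh\gamma-\gamma\sinh\gamma)E_{l-1}+\gamma\sinh\gamma\le(1-\gamma^2/2)E_{l-1}+2\gamma^2 .$$
Thus $E_D\le\exp(-\delta^{-4}/2)\cosh(1/\delta)+4\le5$, and the final residuals satisfy
$$\frac1n\sum_{i\in I}\rho_i^2\le8\delta^2. \tag{7}$$

*Step 3: the cross-validated risk.* By Condition 2 and the choice of $C$, there is an $r^*\in\mathcal R$ with $r_0/r^*\in J_D$. We fix it without looking at the $h_i$, arbitrarily if Step 2 failed. For $i\in I\cap V_k$, the array $h_i$ is then independent of $\widehat\beta_k=\widehat\beta_k(r^*)$. By Markov's inequality, except with probability $4\delta$,
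$$\frac1n\sum_k\sum_{i\in I\cap V_k}\langle\widehat\beta_k,h_i\rangle^2\,1\{|\widehat\beta_k|_2\le2\delta\}\le\delta. \tag{8}$$
With probability at least $1-4\delta-o(1)\ge1-\varepsilon$, Step 2 succeeds, (8) holds and all samples are good. We work on this event.

By Lemma 7 and (6), for $i\in I\cap V_k$,
$$|Y_i-\mathsf f_{\widehat\lambda_k(r^*)}(X_i)|\le|\rho_i|+\delta+|\langle\widehat\beta_k,h_i\rangle| .$$
The pins and the budget account for at most $2.2\delta n$ observations, each with squared error at most 9. Together with (5), (7) and (8), this gives
$$\frac1n\sum_k\sum_{i\in V_k}\big(1-Y_i\mathsf f_{\widehat\lambda_k(r^*)}(X_i)\big)^2\le30\delta .$$
Hence $\mathrm{CV}(r^*)\le C_\psi(\sqrt{30\delta}+30\delta)\le\min\{\varepsilon,\psi(0)\varepsilon/16\}$ for small $\delta$. This proves (a).

*Step 4: the selected classifier.* For $r\ge r_1$, the observations at the gate alone give $\mathrm{CV}(r)>\psi(0)\varepsilon/8$, by (5). Therefore $\widetilde r<r_1$, and Lemma 7 applies to $\widehat\lambda(\widetilde r)$.

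At a new bulk point, $u_{p(t)}(g)$ is a Rademacher sum independent of $h$. Each row has at most two nonzero coefficients, which are positive and add up to $w$. So the variance is at least $w^2D/2\ge1/(2\delta^2)$. The Berry–Esseen inequality, applied conditionally on $h$, yields
$$P\{|\mathsf f_{\widehat\lambda(\widetilde r)}|\le1/\varepsilon\mid\text{bulk}\}\le2\delta(1/\varepsilon+\delta)+O(w)\le\varepsilon/2$$
for small $\delta$ and large $n$. Thus a new point lies in the bulk and has $|\mathsf f_{\widehat\lambda(\widetilde r)}|>1/\varepsilon$ with probability at least $1-\varepsilon$. Such a point is misclassified with probability $1/2$. This proves (b). □

### 4.4. Proof of Theorem 2

For $j=(j_2,\dots,j_D)\in\{0,\dots,G-1\}^{D-1}$, label the bulk by
$$Y=\chi_j(g)=\operatorname{sgn}\sum_{l=2}^Dg_{l,j_l}.$$
The sum has an odd number of terms, so it does not vanish.

*The path contains a good classifier.* Suppose that the sample is good. The range of $t^*(\alpha y)$ over $y\in[1/2,1]$ has length at least $1/40$, so it contains a cell $[b/B,(b+1)/B]$. The map $T$ sends every such cell onto $[0,1]$. By backward induction, there is a $y$ for which $T^{l-1}(t^*(\alpha y))$ is within $1/B$ of $(j_l+\frac12)/G$ for all $2\le l\le D$.

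Condition 2 gives an $r\in\mathcal R\cap[r_0,2r_0]$ with $|r_0/r-y|\le B^{-D}$. At this $r$, the iterates are clear with digits $j_l$. By Lemma 7 and (6), on the bulk,
$$\Big|\mathsf f_{\widehat\lambda(r)}-w\sum_{l\ge2}g_{l,j_l}\Big|\le w+\delta+|\langle\widehat\beta,h\rangle| .$$
So $Y\mathsf f_{\widehat\lambda(r)}>1$ unless $|w\sum_{l\ge2}g_{l,j_l}|\le3$ or $|\langle\widehat\beta,h\rangle|>1$. By the Berry–Esseen and Chebyshev inequalities, these events have total probability at most $6\delta+O(w)+4\delta^2\le\varepsilon/2$. The atoms have mass at most $\varepsilon/2$, and hence $R_\ell(\mathsf f_{\widehat\lambda(r)})\le\varepsilon$.

*No estimator finds one.* Write $\langle\cdot,\cdot\rangle_0$ for the inner product under the uniform law on the bulk. Let $o(j,j')$ be the fraction of positions at which $j$ and $j'$ agree. The Fourier coefficients of the majority function depend only on the size of the index set, and the constant coefficient is zero. Among the nonempty sets of a given size, a fraction of at most $o(j,j')$ lies inside the positions of agreement. By Parseval's identity, $\langle\chi_j,\chi_{j'}\rangle_0\le o(j,j')$.

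Fix a decision rule $\varphi$ with values in $\{-1,0,1\}$, where 0 means reject, and let $\mathcal A_\varphi=\{j:\langle\varphi,\chi_j\rangle_0\ge\varepsilon\}$. If $m$ elements of $\mathcal A_\varphi$ have pairwise agreement at most $\varepsilon^2/2$, then Cauchy–Schwarz gives $m^2\varepsilon^2\le m+m^2\varepsilon^2/2$, so $m\le2/\varepsilon^2$. Every element of $\mathcal A_\varphi$ has agreement above $\varepsilon^2/2$ with some member of a maximal such family. By (4), a uniformly random $j$ therefore belongs to $\mathcal A_\varphi$ with probability at most
$$2\varepsilon^{-2}\,2^{D}G^{-\varepsilon^2(D-1)/2}\le2\varepsilon^{-2}\,2^n\exp(-2\varepsilon^2\delta^{-4}n).$$

Now draw $j$ uniformly, and condition on $X_1,\dots,X_n$ and on the randomization of $\widehat f$. These are independent of $j$. As the labels vary, the estimator produces at most $2^n$ decision rules. By a union bound, its rule $\widehat\varphi$ has $\langle\widehat\varphi,\chi_j\rangle_0<\varepsilon$ with probability $1-o(1)$. The same then holds for some fixed $j$.

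Since $2d\le1$, the loss of a decision $\varphi$ is at least $d(1-\varphi Y)$. Thus $R_\ell(\widehat f)\ge(1-\varepsilon/2)\,d\,(1-\varepsilon)\ge d-\varepsilon$. Lemma 6 completes the proof. □

### 4.5. Proof of Theorem 3

We cover the path by an argument adapted from the smoothed analysis of Pareto sets in [4]. The notation of this subsection is independent of the construction above.

Fix a training sample, with empirical risk $\widehat R$. Put $z=(\lambda^+,\lambda^-)$, $u=1/(2r)$, $U=1/(2r_-)$ and $h=1/(4Mn)$. For $0<u\le U$, comparison with $\lambda=0$ shows that all minimizers of $u\widehat R(\lambda)+\langle\omega,z\rangle$ lie in the compact set $\Lambda=\{\lambda:|\lambda|_1\le U,\ \widehat R(\lambda)\le1\}$.

Consider a coordinate $j\le2M$ and an integer $m\ge0$ for which both
$$\Lambda^-=\Lambda\cap\{z_j\le mh\}\qquad\text{and}\qquad\Lambda^+=\Lambda\cap\{z_j\ge(m+1)h\}$$
are nonempty. There are at most $2MU/h$ such pairs $(j,m)$. Fix all weights except $\omega_j$. For $\omega_j\in\mathbb R$, let $\Gamma(u,\omega_j)$ be the minimum of the criterion over $\Lambda^+$ minus its minimum over $\Lambda^-$.

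The function $\Gamma$ is continuous and 1-Lipschitz in $u$, and it increases in $\omega_j$ at rate at least $h$. Its zero set is therefore the graph $\omega_j=\zeta(u)$ of a $1/h$-Lipschitz function. By Banach's indicatrix theorem, the integral over $\omega_j$ of the number of solutions $u\in[0,U]$ equals the total variation of $\zeta$, which is at most $U/h$. Hence the total number $N$ of zeros, over all pairs $(j,m)$, satisfies $\mathbb EN\le2MU^2/(h^2\sigma)$.

Removing these zeros from $(0,U]$ leaves at most $N+1$ intervals, on each of which every $\Gamma$ has constant sign. Within one interval the path cannot visit both $\Lambda^-$ and $\Lambda^+$. So each $z_j$ varies by at most $2h$, and $\lambda$ varies by at most $4Mh=1/n$ in $\ell_1$ norm. Including the zeros themselves, the path has a $1/n$-net in $\ell_1$ with at most $2N+1$ points, and
$$\mathbb E(2N+1)\le17M^3n^2/(\sigma r_-^2).$$

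Apply this to the $k$-th training sample, whose net is independent of the observations in $V_k$. Let $x$ denote the logarithm in the statement of the theorem. By Hoeffding's inequality, except with probability $\delta/K$, the average validation loss on $V_k$ is within $\{x/(2|V_k|)\}^{1/2}+2/n$ of $R_\psi(\mathsf f_{\widehat\lambda_k(r)})$ for all $r\ge r_-$. Multiply by $|V_k|/n$, sum over $k$, and use $\sum_k|V_k|^{1/2}\le(Kn)^{1/2}$. □
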